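# Sharp Sample Complexity of Sparse Parameter Recovery from Aggregated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an $s$-sparse linear model in $d$ dimensions is observed only through the sample means of $k$ groups of $n$ individuals, with features that are marginally $\sigma^2$-sub-Gaussian. Bhowmik, Ghosh and Koyejo proved that if the true group means form a restricted isometry, then $\ell_1$ minimisation recovers the parameter exactly once $n\gtrsim\sigma^2kd$. We determine the group size that $\ell_1$ minimisation needs in the worst case. For $k\le d$ independent groups and failure probability $\gamma$, it is

$$n\asymp\sigma^2\big(s^{3/2}+s\log(d/\gamma)\big).$$

The upper bound allows arbitrary dependence between features and holds up to the optimal isometry threshold $1/\sqrt2$. It applies at group sizes where the matrix of sample means is far from a restricted isometry. The matching lower bound, including the exponent $3/2$, holds already for Gaussian data. We also treat noisy and histogram targets, and show that recovering all sparse parameters at once needs polynomially larger groups.

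## 1. Introduction

Hospitals, surveys and sensor networks often release averages in place of records. Whether an individual-level model can be learned from such a release depends on how much the groups differ and on how large they are.

[Bhowmik et al. 2016] gave a guarantee for sparse linear models. Their main theorem assumes that the matrix of true group means has restricted isometry constant below $0.465$. It gives exact recovery with probability $1-e^{-C_0n}$, where $C_0$ has order $1/(\sigma^2kd)$.

This asks for large groups. The entries of a restricted isometry have mean square about $1/k$, so variation within groups is comparable to variation between them when $\sigma^2=1/k$. The theorem then requires $n\gtrsim d$ individuals in *every* group.

We ask how large the groups really have to be. Our contributions are the following.

1. We prove exact recovery for $n\gtrsim\sigma^2(s^{3/2}+s\log(kd/\gamma))$, with the same estimator. When $\sigma^2=1/k$, about $s^{3/2}+s\log(kd)$ individuals suffice *in total*.
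2. We extend the guarantee to noisy targets, histogram targets and approximately sparse parameters.
3. We show that the bound is optimal for $\ell_1$ minimisation up to a constant factor. Simultaneous recovery of all sparse parameters needs $n\gtrsim\sigma^2s^2$, which we match up to a logarithm.
4. The results above use independence between groups. Without it, we show that the optimal group size is $\sigma^2ks\log(ed/(s\gamma))$, which also improves on the earlier bound.

## 2. Parameter Recovery from Exact Means

Features $x\in\mathbb R^d$ and targets $y\in\mathbb R$ satisfy $y=x^\top\beta_0+\epsilon$ with $\mathbb E\epsilon=0$. The population has $k$ groups, which share $\beta_0$ but may have different feature distributions. Let $\mu_t$ be the feature mean of group $t$, and let $M\in\mathbb R^{k\times d}$ have rows $\mu_t^\top$. The vector of true target means is then $M\beta_0$.

We write $v(i)$ for a coordinate of $v$, and $v_S$ for $v$ with the coordinates outside $S$ set to zero. The constants $C,c>0$ are absolute, while $C_\delta,c_\delta>0$ depend only on $\delta$. All may change from line to line. Throughout, $1\le s\le d/2$ and $0<\gamma\le1/2$.

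### 2.1. Compressed Sensing with the True Means

**Definition 2.1.** The restricted isometry constant $\delta_{2s}(B)$ is the least $\delta$ such that $(1-\delta)\|v\|_2^2\le\|Bv\|_2^2\le(1+\delta)\|v\|_2^2$ for every $v$ with at most $2s$ nonzero entries.

**Theorem 2.1** ([Cai & Zhang 2014], Theorem 2.1 with $t=2$). *For each $\delta'<1/\sqrt2$ there is $K=K(\delta')\ge1$ with the following property. If $\delta_{2s}(B)\le\delta'$, $\beta$ is $s$-sparse and $\|y-B\beta\|_2\le\xi$, then every minimiser $\hat\beta$ of the $\ell_1$ norm subject to $\|y-B\hat\beta\|_2\le\xi$ satisfies $\|\hat\beta-\beta\|_2\le K\xi$.*

The threshold $1/\sqrt2$ cannot be raised [Davies & Gribonval 2009; Cai & Zhang 2014]. We use the isometry assumption through two standard consequences, stated here in dual form.

**Lemma 2.2.** *Let $\delta_{2s}(M)\le\delta<1/\sqrt2$ and $|S|=s$.*

*(i) For every $x\in\mathbb R^d$ there is $f(x)\in\mathbb R^k$ with $\|f(x)\|_2\le2\|x\|_2$ such that $x-M^\top f(x)$ vanishes on $S$ and has $\ell_\infty$ norm at most $4\|x\|_2/\sqrt s$.*

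*(ii) There are $\theta<1$ and $K\ge1$, depending only on $\delta$, with the following property. If $\chi$ has entries $\pm1$ on $S$ and $0$ elsewhere, then some $u$ with $\|u\|_2\le K\sqrt s$ satisfies $(M^\top u)_S=\chi$ and $\|(M^\top u)_{S^c}\|_\infty\le\theta$.*

The vector $u$ in (ii) is called a dual certificate.

### 2.2. Sample Means and Aggregation Error

The learner sees only the matrix $\widehat M_n=M+E_n$ of sample feature means and the vector $\hat\upsilon$ of sample target means. Each mean is computed from $n$ individuals. We make three assumptions.

- **(A1)** $\delta_{2s}(M)\le\delta<1/\sqrt2$.
- **(A2)** Within each group $t$ the individuals are i.i.d., and $\mathbb Ee^{\lambda(x(i)-\mu_t(i))}\le e^{\lambda^2\sigma^2/2}$ for every coordinate $i$ and every $\lambda\in\mathbb R$.
- **(A3)** Different groups are sampled independently.

Assumption (A2) concerns only marginals. Features may be perfectly correlated, discrete or constant within a group, and their joint law may differ between groups. The model of [Bhowmik et al. 2016] draws the data independently, but they note that their bound does not need (A3). Section 5.1 treats that case.

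## 3. Parameter Recovery from Approximate Means

The earlier analysis shows that $\widehat M_n$ is again a restricted isometry. That approach cannot reach our bound. If $s$ features share one Gaussian fluctuation, then $\|E_nv\|_2^2\approx\sigma^2ks/n$ for some $s$-sparse unit vector $v$, so the isometry is lost when $n\ll\sigma^2ks$. We instead transport a dual certificate from $M$ to $\widehat M_n$. All proofs are in the supplement.

### 3.1. Noise-Free Observations

When $\epsilon=0$, the identity $\widehat M_n\beta_0=\hat\upsilon$ holds exactly, as observed by [Bhowmik et al. 2016]. Their estimator is

$$\min_\beta\|\beta\|_1\quad\text{s.t.}\quad\widehat M_n\beta=\hat\upsilon.\tag{1}$$

**Key observation.** Any *fixed* linear combination of the true means can be imitated by a combination of the sample means. The imitation is exact on the support of $\beta_0$ and accurate in every other coordinate. Proposition B.1 makes this precise.

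**Theorem 3.1 (Main Result 1).** *Assume (A1)–(A3), and let $\beta_0$ be any fixed $s$-sparse vector. If*

$$n\ge C_\delta\,\sigma^2\big(s^{3/2}+s\log(kd/\gamma)\big),\tag{2}$$

*then $\beta_0$ is the unique solution of (1) with probability at least $1-\gamma$.*

In particular, once $n\ge C_\delta\sigma^2(s^{3/2}+s\log(kd))$, recovery has probability at least $1-e^{-C_0n}$ with

$$C_0=\frac{c_\delta}{\sigma^2s}.$$

Thus $s$ replaces $kd$ in the exponent, and the isometry threshold rises from $0.465$ to $1/\sqrt2$.

The two terms of (2) have different origins. The logarithmic term controls the fluctuations of the certificate. The term $s^{3/2}$ controls a bias: the weight placed on a group depends on that group's own sampling error, so the weighted errors are not centred.

### 3.2. Observations with Noise

Now let $\hat\upsilon$ be any vector with $\|\hat\upsilon-\widehat M_n\beta_0\|_2\le\xi$, and solve

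$$\min_\beta\|\beta\|_1\quad\text{s.t.}\quad\|\widehat M_n\beta-\hat\upsilon\|_2\le\xi.\tag{3}$$

We no longer require $\beta_0$ to be sparse. Let $S$ index its $s$ largest entries in absolute value, and put $R=\xi+\|(\beta_0)_{S^c}\|_1/\sqrt s$.

**Theorem 3.2 (Main Result 2).** *Assume (A1)–(A3) and fix $\beta_0\in\mathbb R^d$. Each conclusion below holds with probability at least $1-\gamma$, simultaneously for all $\xi\ge0$, all such $\hat\upsilon$ and all solutions $\hat\beta$ of (3).*

*(a) Fix $x_1,\dots,x_N\in\mathbb R^d$. If $n\ge C_\delta\sigma^2s\big(\sqrt s+\log(kdN/\gamma)\big)$, then*

$$|x_l^\top(\hat\beta-\beta_0)|\le C_\delta\|x_l\|_2R\qquad(l=1,\dots,N).$$

*(b) Fix an integer $1\le r\le s$. If $n\ge C_\delta\sigma^2s\big(\sqrt s+r\log(ed/r)+\log(kd/\gamma)\big)$, then*

$$\|\hat\beta-\beta_0\|_2\le C_\delta\sqrt{s/r}\;R.$$

*For $r=s$, a single event of probability at least $1-\gamma$ works for all $\beta_0$.*

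Part (a) controls predictions for given individuals. Applied to the coordinate vectors, it gives $\|\hat\beta-\beta_0\|_\infty\le C_\delta R$ under (2). For sparse $\beta_0$, part (b) with $r=s$ gives the $O(\xi)$ Euclidean error of [Bhowmik et al. 2016, Theorem 3.2], with $kd$ replaced by $s^2\log(ed/s)+s\log(kd)$.

If the individual noise terms are independent and $\rho^2$-sub-Gaussian, then $\xi=2\rho\sqrt{(k+\log(1/\gamma))/n}$ is valid with probability at least $1-\gamma$.

### 3.3. Extension to Histogram Aggregation

Suppose noise-free targets are reported in bins of width at most $\Delta$, and each target is replaced by its bin midpoint. Each group mean then moves by at most $\Delta/2$. Theorem 3.2 allows the error in $\hat\upsilon$ to depend on the features, so it applies directly.

**Corollary 3.3.** *For $s$-sparse $\beta_0$ and histogram targets, Theorem 3.2 holds with $R=\xi=\sqrt k\,\Delta/2$.*

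### Related Work

The closest work is [Bhowmik et al. 2016], from which we take the model, the estimators and the histogram procedure. We know of no later improvement of its group size. The perturbation argument of [Herman & Strohmer 2010], combined with Theorem 2.1, yields order $\sigma^2ks\log(ed/s)$; we record this in Proposition 5.1.

Other work on indirect data addresses different problems. Learning from label proportions [Quadrianto et al. 2009] assumes individual features are available. In errors-in-variables regression [Loh & Wainwright 2012] and in estimation from unpaired samples [Schur et al. 2026], the observed features do not generate the observed targets, so the exact identity behind (1) is absent.

Guarantees for a fixed sparse vector without an isometry were developed by [Candès & Plan 2011; Kueng & Gross 2014; Chun & Adcock 2017], using the golfing scheme of [Gross 2011]. They need incoherent random rows that can be split into fresh batches. Under (A1), a single row may be indispensable. The small-ball analysis of [Lecué & Mendelson 2017] and the smoothed analysis of [Aigner-Horev et al. 2025] derive recovery from nondegenerate randomness. Assumption (A2) gives no lower bound on the randomness in any direction.

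Our proof uses dual certificates [Fuchs 2004; Candès & Tao 2005], Lindeberg's device of replacing one variable at a time, the Sherman–Morrison update, and a martingale inequality of [Pinelis 1994]. Controlling an inverse through successive rank-one updates is in the spirit of [Batson et al. 2012; Srivastava & Vershynin 2013]. The new ingredients are a recursion in which certificates repair one another and a correction that makes the accumulated bias independent of $k$.

## 4. Hard Instances

In place of simulations, we test the theory on Gaussian populations for which null vectors of $\widehat M_n$ can be written down explicitly.

**Theorem 4.1 (Main Result 3).** *Fix $0<\delta<1/\sqrt2$. Let $s\ge C_\delta$, $d\ge C_\delta s$ and $k\ge C_\delta s\log(ed/s)$. There is a matrix $M$ satisfying (A1) such that the following hold for all $\sigma>0$ and $n\ge1$.*

*(a) If $n\le c_\delta\sigma^2\big(s^{3/2}+s\log(d/\gamma)\big)$, there are Gaussian groups with means $M$ satisfying (A2)–(A3), and a fixed $s$-sparse $\beta_0$, such that $\beta_0$ fails to solve (1) with probability greater than $\gamma$.*

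*(b) If $n\le c_\delta\sigma^2s^2$, there are such groups for which, with probability at least $3/4$, some $s$-sparse vector is not recovered by (1).*

For $k\le d$, part (a) matches Theorem 3.1 up to a constant, jointly in $\sigma,s,d$ and $\gamma$. Part (b) shows that simultaneous recovery is harder. Its exponent in $s$ is $2$, while the exponent for a fixed parameter is $3/2$.

## 5. Discussion

### 5.1. Dependent Groups

Independence between groups is what removes the factor $k$.

**Proposition 5.1.** *Assume only (A1) and (A2). If $n\ge C_\delta\sigma^2ks\log(ed/(s\gamma))$, then with probability at least $1-\gamma$, program (1) recovers every $s$-sparse vector.*

*Conversely, let $s,d,k$ be as in Theorem 4.1 and let $n\le c_\delta\sigma^2ks\log(ed/(s\gamma))$. Then some instance satisfying (A1) and (A2) fails on a fixed $s$-sparse vector with probability greater than $\gamma$.*

### 5.2. Scope

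The lower bounds concern program (1) and the worst case over the model. They do not rule out a better estimator, or a smaller group size for weakly correlated features. For simultaneous recovery with independent groups, our upper and lower bounds differ by a factor of at most order $\log(ed/s)$ when $k\le d$.

## 6. Conclusion and Future Work

For $\ell_1$ minimisation from independent group means, the worst-case group size is $\sigma^2(s^{3/2}+s\log(d/\gamma))$. It remains open whether another efficient estimator can avoid the $s^{3/2}$ term, and what the correct logarithmic factor is for simultaneous recovery.

## References

Aigner-Horev, E., Hefetz, D., and Trushkin, M. Smoothed analysis in compressed sensing. arXiv:2505.05188, 2025.

Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28, 2008.

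Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Computing*, 41, 2012.

Bhowmik, A., Ghosh, J., and Koyejo, O. Sparse parameter recovery from aggregated data. *ICML*, 2016.

Cai, T. T. and Zhang, A. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 60, 2014.

Candès, E. and Plan, Y. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*, 57, 2011.

Candès, E. and Tao, T. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 51, 2005.

Chun, I. Y. and Adcock, B. Compressed sensing and parallel acquisition. *IEEE Trans. Inf. Theory*, 63, 2017.

Davies, M. and Gribonval, R. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inf. Theory*, 55, 2009.

Fuchs, J.-J. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inf. Theory*, 50, 2004.

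Gross, D. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 57, 2011.

Herman, M. and Strohmer, T. General deviants: an analysis of perturbations in compressed sensing. *IEEE J. Sel. Topics Signal Process.*, 4, 2010.

Kueng, R. and Gross, D. RIPless compressed sensing from anisotropic measurements. *Linear Algebra Appl.*, 441, 2014.

Lecué, G. and Mendelson, S. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.*, 19, 2017.

Loh, P.-L. and Wainwright, M. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 40, 2012.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

Quadrianto, N., Smola, A., Caetano, T., and Le, Q. Estimating labels from label proportions. *JMLR*, 10, 2009.

Schur, F., Pfister, N., Ding, P., Mukherjee, S., and Peters, J. Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? *ICML*, 2026.

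Srivastava, N. and Vershynin, R. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 41, 2013.

---

# Supplement

Write $A=\widehat M_n$ and $\tau=\sigma/\sqrt n$. Let $e_t^\top$ be row $t$ of $E_n$, and let $b_1,b_2,\dots$ denote standard basis vectors. By (A2), each $e_t(i)$ is centred and $\tau^2$-sub-Gaussian. Integrating its moment generating function against a Gaussian gives

$$\mathbb E\exp\big(e_t(i)^2/(4\tau^2)\big)\le\sqrt2.\tag{4}$$

## A. Proof of Lemma 2.2

We use one duality fact. The compact convex set

$$\{M^\top u+z:\ \|u\|_2\le a,\ z_S=0,\ \|z\|_\infty\le b\}$$

has support function $v\mapsto a\|Mv\|_2+b\|v_{S^c}\|_1$. It therefore contains $x$ whenever $x^\top v$ is bounded by this function for all $v$.

**(i)** Given $v$, split $S^c$ into successive blocks $T_1,T_2,\dots$ of $s$ coordinates, in decreasing order of $|v(i)|$. The last block may be shorter. Then

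$$\sum_{j\ge2}\|v_{T_j}\|_2\le\|v_{S^c}\|_1/\sqrt s.\tag{5}$$

Since $\delta<3/4$, we have $\frac12\|v_{S\cup T_1}\|_2\le\|Mv\|_2+\frac{\sqrt7}2\sum_{j\ge2}\|v_{T_j}\|_2$. Hence $\|v\|_2\le2\|Mv\|_2+4\|v_{S^c}\|_1/\sqrt s$. Now use $x^\top v\le\|x\|_2\|v\|_2$ and duality.

**(ii)** Put $\delta'=(\delta+1/\sqrt2)/2$, $\theta=\sqrt{(1+\delta)/(1+\delta')}$ and $K=K(\delta')$. Form $B$ by dividing the columns of $M$ outside $S$ by $\theta$. Then $\delta_{2s}(B)\le\delta'$.

Given $v$, apply Theorem 2.1 with $\beta=v_S$, $y=Bv_S$ and $\xi=\|Mv\|_2$. The vector $-\theta v_{S^c}$ is feasible, so

$$\chi^\top v\le\|v_S\|_1\le\|\hat\beta\|_1+\sqrt s\,\|\hat\beta-v_S\|_2\le\theta\|v_{S^c}\|_1+K\sqrt s\,\|Mv\|_2.$$

Duality gives the claim. ∎

## B. From True Means to Sample Means

Fix $S$ with $|S|=s$, and fix $\varepsilon\in(0,1]$. Call $w\in\mathbb R^k$ a **surrogate for $u$ in $B$** if

$$\|w\|_2\le2\|u\|_2,\qquad(B^\top w-M^\top u)_S=0,\qquad\|B^\top w-M^\top u\|_\infty\le\varepsilon\|u\|_2/\sqrt s.$$

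**Proposition B.1.** *Assume (A1)–(A3) and $n\ge C\varepsilon^{-2}\sigma^2s(\sqrt s+\log(kd/\gamma))$. Then each fixed $u\in\mathbb R^k$ has a surrogate in $A$ with probability at least $1-\gamma$.*

We need the Euclidean case of [Pinelis 1994, Theorem 3.1]. For martingale differences $D_t$ with finite exponential moments, and for $\lambda,x>0$,

$$\mathbb P\Big(\max_t\Big\|\sum_{j\le t}D_j\Big\|_2\ge x\Big)\le2e^{-\lambda x}\operatorname*{ess\,sup}\prod_t\mathbb E_{t-1}\big(e^{\lambda\|D_t\|_2}-\lambda\|D_t\|_2\big).\tag{6}$$

Here $\mathbb E_{t-1}$ is conditional expectation given the past. We also use that, for $U\ge0$ and $L>0$,

$$\mathbb Ee^{U^2/L^2}\le2\quad\Longrightarrow\quad\mathbb E(e^{\lambda U}-\lambda U)\le e^{\lambda^2L^2}\ \text{ for all }\lambda\ge0.\tag{7}$$

For $\lambda L\le1$, this follows from $e^x-x\le e^{x^2}$ and Jensen's inequality. For $\lambda L>1$, use $\lambda U\le\lambda^2L^2/4+U^2/L^2$.

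**Proof of Proposition B.1.** Put

$$\eta=\tau\sqrt s,\qquad p=\log(28k^3d/\gamma),\qquad\pi=2(d+2)e^{-p}.$$

By taking the constant in the hypothesis large, we may assume

$$\eta^2(\sqrt s+p)\le c_0\varepsilon^2\tag{8}$$

for an absolute constant $c_0$ as small as we wish. A second small absolute constant $c_1$ is chosen in Step 2, before $c_0$. The constants $C$ below depend on neither.

Let $X_t=\|(e_t)_S\|_2$. By (4) and convexity,

$$\mathbb E\exp\big(X_t^2/(4\eta^2)\big)\le\sqrt2.\tag{9}$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto the span of the columns of $M$ indexed by $S$. Put $\zeta=(I-\Pi)M$. The columns of $\zeta$ in $S$ vanish, and

$$\sum_t\Pi_{tt}\le s,\qquad\sum_t\zeta_{ti}^2\le2\quad\text{for every }i.\tag{10}$$

**Step 1: intermediate matrices and good events.** Let $B_0=M$ and $B_t=B_{t-1}+b_te_t^\top$, so that $B_k=A$. Let $\mathcal F_t$ be generated by $e_1,\dots,e_t$, with conditional expectation $\mathbb E_t$ and conditional probability $\mathbb P_t$.

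Call a vector *$t$-good* if it has a surrogate in $B_t$. Whenever we select a surrogate, or a vector $f(x)$ from Lemma 2.2, we take the one of least Euclidean norm. These selections are semialgebraic, hence measurable.

Put $f_t=f((e_t)_S)$, which is independent of $\mathcal F_{t-1}$. Define

$$
\begin{aligned}
I_t&=\{f_t\text{ is }(t-1)\text{-good and }X_t\le c_1\},\\
G_t&=\{b_1,\dots,b_k,\Pi b_t\text{ are }(t-1)\text{-good and }\mathbb P_{t-1}(I_t^c)\le k^{-2}\},\\
\Omega_t&=\textstyle\bigcap_{j\le t}(G_j\cap I_j),
\end{aligned}
$$

with $\Omega_0$ the whole space. Then $G_t\in\mathcal F_{t-1}$ and $\Omega_t\in\mathcal F_t$. None of these events depends on $u$. Steps 2–4 prove that

$$\mathbb P\big(\Omega_t\cap\{u\text{ is not }t\text{-good}\}\big)\le\pi\quad\text{for every deterministic }u\text{ and }0\le t\le k.\tag{11}$$

Step 5 then uses (11) to show that $\Omega_k$ is likely.

**Step 2: two ways to cancel $e_t$ on $S$.** Work on $G_t$, and let $\tilde b_j$ be the surrogate for $b_j$ in $B_{t-1}$.

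On $I_t$, let $\tilde f_t$ be the surrogate for $f_t$ in $B_{t-1}$, and put $J_t=1$. On $I_t^c$, put $\tilde f_t=\sum_jf_t(j)\tilde b_j$ and $J_t=\sqrt k$. In both cases $B_{t-1}^\top\tilde f_t-(e_t)_S$ vanishes on $S$. Lemma 2.2(i) and $\|f_t\|_1\le\sqrt k\|f_t\|_2$ give

$$\|\tilde f_t\|_2\le4J_tX_t,\qquad\|B_{t-1}^\top\tilde f_t-(e_t)_S\|_\infty\le6J_tX_t/\sqrt s.$$

Let $Z_t=J_tX_t+\eta$. By Cauchy–Schwarz and (9),

$$\mathbb E_{t-1}Z_t^2\le2\eta^2+2\mathbb EX_t^2+2k\,(\mathbb EX_t^4)^{1/2}\,\mathbb P_{t-1}(I_t^c)^{1/2}\le C\eta^2.\tag{12}$$

The first corrector and its residual are

$$h_t^0=\tilde f_t-\mathbb E_{t-1}\tilde f_t,\qquad g_t^0=e_t-B_{t-1}^\top h_t^0.$$

Since $\mathbb E_{t-1}e_t=0$, both are conditionally centred, and

$$(g_t^0)_S=0,\qquad\|h_t^0\|_2\le CZ_t,\qquad\sqrt s\,|g_t^0(i)|\le\sqrt s\,|e_t(i)|+CZ_t.\tag{13}$$

The second corrector is designed to put little weight on row $t$ itself. Let $v_t$ be the surrogate for $\Pi b_t$ in $B_{t-1}$. It is $\mathcal F_{t-1}$-measurable, and $\|v_t\|_2\le2\sqrt{\Pi_{tt}}$. Put

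$$h_t^1=h_t^0-h_t^0(t)\,(b_t-v_t),\qquad g_t^1=e_t-B_{t-1}^\top h_t^1.$$

These are also conditionally centred. Row $t$ of $B_{t-1}$ is still $\mu_t^\top$, so

$$B_{t-1}^\top(b_t-v_t)=\zeta^\top b_t-(B_{t-1}^\top v_t-M^\top\Pi b_t).$$

This vector vanishes on $S$, and its $i$th entry has absolute value at most $|\zeta_{ti}|+1/\sqrt s$. Also $h_t^1(t)=h_t^0(t)v_t(t)$. Therefore

$$
\begin{gathered}
(g_t^1)_S=0,\qquad\|h_t^1\|_2\le CZ_t,\qquad|h_t^1(t)|\le C\sqrt{\Pi_{tt}}\,Z_t,\\
\sqrt s\,|g_t^1(i)|\le\sqrt s\,|e_t(i)|+C(1+\sqrt s\,|\zeta_{ti}|)Z_t.
\end{gathered}\tag{14}
$$

On $I_t$ we have $Z_t\le c_1+\eta$. Choose $c_1$, and then $c_0$, so that both correctors have norm at most $1/2$ on $G_t\cap I_t$.

**Step 3: updating the weights.** By homogeneity it suffices to prove (11) for $\|u\|_2=1$. Start from $w_0=u$. At step $t$, put $a_t=w_{t-1}(t)$.

Call the step *active* if $\Omega_{t-1}\cap G_t$ holds and $\sum_{j\le t}a_j^2\le4$. An active step is *heavy* if $|a_t|>1/\sqrt s$, and *light* otherwise. These events belong to $\mathcal F_{t-1}$.

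Let $(h_t,g_t)$ equal $(h_t^0,g_t^0)$ at a heavy step, $(h_t^1,g_t^1)$ at a light step, and $(0,0)$ at an inactive step. Set

$$\alpha_t=\begin{cases}a_t/(1+h_t(t))&\text{if the step is active and }I_t\text{ holds},\\0&\text{otherwise},\end{cases}\qquad w_t=w_{t-1}-\alpha_th_t.$$

In the first case $w_t(t)=a_t-\alpha_th_t(t)=\alpha_t$, and hence

$$B_t^\top w_t=B_{t-1}^\top w_t+\alpha_te_t=B_{t-1}^\top w_{t-1}+\alpha_tg_t.\tag{15}$$

Let $Q_t$ set the first $t$ coordinates of a vector to zero. Since $a_j=u(j)-\sum_{t<j}\alpha_th_t(j)$, we always have

$$(a_1,\dots,a_k)^\top=u-\sum_t\alpha_tQ_th_t.\tag{16}$$

**Step 4: the accumulated updates are small.** Let $(y_t)$ be any of the $d+2$ sequences

$$(h_t),\qquad(Q_th_t),\qquad(\sqrt s\,g_t(i))\quad(i=1,\dots,d).$$

For the first two, take $i=1$ in what follows. Each sequence is conditionally centred. At active steps define

$$V_t=Z_t+\sqrt s\,|e_t(i)|,\qquad\omega_t=|a_t|+|\zeta_{ti}|,\qquad\ell_t=\begin{cases}1&\text{if heavy},\\\sqrt{\Pi_{tt}}&\text{if light}.\end{cases}$$

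Set all three to zero at inactive steps. The quantities $\omega_t$ and $\ell_t$ are $\mathcal F_{t-1}$-measurable. Since $|a_t|\sqrt s\le1$ at light steps, (12)–(14) give

$$|a_t|\,\|y_t\|_2\le C\omega_tV_t,\qquad|h_t(t)|\le C\ell_tV_t,\qquad\mathbb E_{t-1}V_t^2\le C\eta^2.\tag{17}$$

The sum of $a_t^2$ over active steps is at most $4$, so at most $4s$ steps are heavy. With (10), this gives the pathwise bounds

$$\sum_t\omega_t^2\le12,\qquad\sum_t\ell_t^2\le5s.\tag{18}$$

*Bias.* At an active step,

$$\alpha_ty_t=a_ty_t-a_ty_t\mathbf 1_{I_t^c}-a_ty_t\frac{h_t(t)}{1+h_t(t)}\mathbf 1_{I_t},$$

where the last term is read as zero off $I_t$. The first term is conditionally centred. For the second, use (17), Cauchy–Schwarz and $\mathbb P_{t-1}(I_t^c)\le k^{-2}$. For the third, use (17) and $1+h_t(t)\ge1/2$. We obtain

$$\|\mathbb E_{t-1}\alpha_ty_t\|_2\le C\omega_t(\eta/k+\ell_t\eta^2).$$

By (18) and Cauchy–Schwarz,

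$$\sum_t\|\mathbb E_{t-1}\alpha_ty_t\|_2\le C(\eta+\eta^2\sqrt s).\tag{19}$$

*Fluctuation.* Let $U_t=X_t+\eta+\sqrt s\,|e_t(i)|$. It is independent of $\mathcal F_{t-1}$, and $\mathbb E\exp(U_t^2/(C\eta)^2)\le2$ by (4) and (9). Since $\alpha_t=0$ off $I_t$ and $J_t=1$ on $I_t$, we have $\|\alpha_ty_t\|_2\le C\omega_tU_t$.

The martingale differences $D_t=\alpha_ty_t-\mathbb E_{t-1}\alpha_ty_t$ satisfy the same bound with a larger constant, because $\mathbb EU_t\le C\eta\le CU_t$. By (7), the $t$th factor in (6) is at most $\exp(C\lambda^2\eta^2\omega_t^2)$. By (18), the product is at most $\exp(C\lambda^2\eta^2)$. Optimising over $\lambda$ gives

$$\mathbb P\Big(\max_t\Big\|\sum_{j\le t}D_j\Big\|_2\ge C\eta\sqrt p\Big)\le2e^{-p}.$$

Combine this with (19) and take a union bound over the $d+2$ sequences. Outside an event of probability at most $\pi$, each of them satisfies

$$\max_t\Big\|\sum_{j\le t}\alpha_jy_j\Big\|_2\le C(\eta\sqrt p+\eta^2\sqrt s)\le\varepsilon,\tag{20}$$

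where the last inequality uses (8).

Suppose (20) holds. Then (16) gives $\sum_ja_j^2\le(1+\varepsilon)^2\le4$. So on $\Omega_t$, all of steps $1,\dots,t$ are active, and (15) applies to each. Consequently

$$B_t^\top w_t-M^\top u=\sum_{j\le t}\alpha_jg_j.$$

This vector vanishes on $S$, and by (20) it has $\ell_\infty$ norm at most $\varepsilon/\sqrt s$. Also $\|w_t\|_2\le1+\varepsilon\le2$. Thus $w_t$ is a surrogate for $u$ in $B_t$, which proves (11).

**Step 5: the good events are likely.** Since $f_t$ is independent of $\mathcal F_{t-1}$, we may condition on its value and apply (11) at time $t-1$. By (8) and (9), $\mathbb P(X_t>c_1)\le\pi$ when $c_0$ is small. Hence

$$\mathbb P(\Omega_{t-1}\cap I_t^c)\le2\pi.$$

Markov's inequality then gives

$$\mathbb P\big(\Omega_{t-1}\cap\{\mathbb P_{t-1}(I_t^c)>k^{-2}\}\big)\le2k^2\pi.$$

Apply (11) also to the $k+1$ deterministic vectors in the definition of $G_t$. Altogether,

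$$\mathbb P(\Omega_{t-1}\setminus\Omega_t)\le(2k^2+k+3)\pi\le6k^2\pi.$$

Sum over $t$ and use (11) at $t=k$. The probability that $u$ has no surrogate in $A$ is at most $7k^3\pi\le\gamma$. ∎

## C. Proofs of Theorems 3.1 and 3.2

**Theorem 3.2(a).** Choose signs $\chi$ on $S$ with $\chi^\top\beta_0=\|(\beta_0)_S\|_1$. Take $u,\theta,K$ from Lemma 2.2(ii), and put $\varepsilon=(1-\theta)/(2K)$.

Apply Proposition B.1 with failure probability $\gamma/(N+1)$ to each of $u,f(x_1),\dots,f(x_N)$. With probability at least $1-\gamma$, all have surrogates in $A$. This event depends on $\beta_0$ only through $(S,\chi)$, and the rest of the argument is deterministic.

The surrogate $w$ for $u$ satisfies

$$(A^\top w)_S=\chi,\qquad\|(A^\top w)_{S^c}\|_\infty\le\frac{1+\theta}2,\qquad\|w\|_2\le2K\sqrt s.$$

Let $v=\hat\beta-\beta_0$, so that $\|Av\|_2\le2\xi$. From $\|\hat\beta\|_1\le\|\beta_0\|_1$ we get

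$$\chi^\top v+\|v_{S^c}\|_1\le2\|(\beta_0)_{S^c}\|_1.$$

On the other hand, $\chi^\top v\ge w^\top Av-\frac{1+\theta}2\|v_{S^c}\|_1$. Therefore

$$\frac{1-\theta}2\|v_{S^c}\|_1\le2\|(\beta_0)_{S^c}\|_1+4K\sqrt s\,\xi,\qquad\text{so}\qquad\|v_{S^c}\|_1\le C_\delta\sqrt s\,R.\tag{21}$$

Let $w_l$ be the surrogate for $f(x_l)$. Then $\|w_l\|_2\le4\|x_l\|_2$. The vector $x_l-A^\top w_l$ vanishes on $S$ and has $\ell_\infty$ norm at most $6\|x_l\|_2/\sqrt s$. Hence

$$|x_l^\top v|\le\|x_l\|_2\big(8\xi+6\|v_{S^c}\|_1/\sqrt s\big)\le C_\delta\|x_l\|_2R.$$

**Theorem 3.2(b).** Apply (a) to the union of $1/2$-nets of the unit spheres of all $r$-dimensional coordinate subspaces. We can take $N\le(5ed/r)^r$. This gives $\|v_T\|_2\le C_\delta R$ for all $|T|\le r$.

With $T_1$ as in (5), the set $S\cup T_1$ splits into at most $3s/r$ such sets. Thus $\|v_{S\cup T_1}\|_2\le C_\delta\sqrt{s/r}\,R$. By (5) and (21), the remaining coordinates have norm at most $C_\delta R$.

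For $r=s$, take a further union bound over the at most $(2ed/s)^s$ pairs $(S,\chi)$. This changes only the constant. ∎

**Theorem 3.1.** Apply (a) to the $d$ coordinate vectors with $\xi=0$. Then $R=0$, so every solution equals $\beta_0$. ∎

**The choice of $\xi$ in Section 3.2.** Let $\bar\epsilon\in\mathbb R^k$ be the vector of averaged noise terms. The analogue of (4) and independence give $\mathbb E\exp(n\|\bar\epsilon\|_2^2/(4\rho^2))\le2^{k/2}$. Markov's inequality gives the stated value.

## D. Proof of Theorem 4.1

**The mean matrix.** Let $q$ be the largest power of $4$ not exceeding $s$, so $q>s/4$. Let $H$ be the $q\times q$ tensor power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-I$. Then $H$ is symmetric and orthogonal, its entries are $\pm q^{-1/2}$, and $H\mathbf 1=\mathbf 1$.

Write vectors of $\mathbb R^d$ as $(z,y)\in\mathbb R^q\times\mathbb R^{d-q}$. Put $m=\lceil32s/\delta^2\rceil$ and $N=\lfloor(d-q)/m\rfloor$. Choose disjoint sets $T_1,\dots,T_N$ of $m$ coordinates of $y$. Let $P$ project $\mathbb R^{d-q}$ onto the orthogonal complement of their indicator vectors. For $2s$-sparse $y$,

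$$\|y\|_2^2-\|Py\|_2^2=\frac1m\sum_i(\mathbf 1_{T_i}^\top y)^2\le\frac{\|y\|_1^2}m\le\frac{\delta^2}{16}\|y\|_2^2.\tag{22}$$

A normalised Gaussian matrix with $k-q$ rows preserves squared norms within a factor $1\pm\delta/4$ on a fixed subspace of dimension at most $2s$, except with probability at most $2e^{C_\delta s-c_\delta(k-q)}$ [Baraniuk et al. 2008, Lemma 5.1]. By a union bound over supports, some matrix $\Gamma$ does so for every $Py$ with $y$ $2s$-sparse. Then $\delta_{2s}(\Gamma P)\le\delta/2$. Define

$$M(z,y)=\big(Hz-m^{-1/2}(\mathbf 1_{T_1}^\top y)\,b_1,\ \Gamma Py\big)\in\mathbb R^q\times\mathbb R^{k-q}.$$

Expanding the square and using (22) gives $\delta_{2s}(M)\le\delta/2+\delta/4+\delta^2/16\le\delta$.

For $x\in\mathbb R^q$, put $v^i(x)=(Hx,\mathbf 1_{T_i}/\sqrt m)$. Its second block has $\ell_1$ norm $\sqrt m$, and

$$Mv^i(x)=(x-\mathbf 1_{\{i=1\}}b_1,\ 0).$$

We use the following failure criterion. Let $\beta_0=(\chi,0)$ with $\chi\in\{\pm1\}^q$. If

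$$Av^i(x)=0\quad\text{and}\quad\chi^\top Hx>\sqrt m,\tag{23}$$

then for small $\lambda>0$ the vector $\beta_0-\lambda v^i(x)$ is feasible and has smaller $\ell_1$ norm than $\beta_0$.

Below, $g_1,g_2,\dots$ are independent standard Gaussians, and errors that are not specified are zero. A Gaussian error $e_t$ arises from individuals with covariance $n\operatorname{Cov}(e_t)$. So (A2) holds whenever each $e_t(i)$ has variance at most $\sigma^2/n$. Limits are taken as $s\to\infty$ with $\delta$ fixed.

**Instance 1: the term $s^{3/2}$.** Put $\kappa^2=3\sqrt m/q$ and

$$e_t=\kappa g_t\,(Hb_t+Hb_1,\ 0),\qquad2\le t\le q.$$

The variances are at most $12\sqrt m/q^2$, so (A2) holds when $n\le c_\delta\sigma^2s^{3/2}$. We have $Av^1(x)=0$ for

$$x(1)=1,\qquad x(t)=-\frac{\kappa g_t}{1+\kappa g_t}\quad(t\ge2).$$

Since $\kappa=O(s^{-1/4})$, we have $\max_t|\kappa g_t|\le1/2$ with probability tending to one. For $|a|\le1/2$, we have $-a/(1+a)\ge-a+\frac23a^2$. Taking $\chi=\mathbf 1$, it follows that

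$$\chi^\top Hx=\sum_tx(t)\ge-\kappa\sum_{t=2}^qg_t+\frac23\kappa^2\sum_{t=2}^qg_t^2.$$

The first term has standard deviation $O(m^{1/4})$. The second, divided by $\sqrt m$, tends to $2$ in probability. So (23) holds with probability at least $3/4$ once $s\ge C_\delta$.

**Instance 2: the logarithmic term.** Put $L=\log(ed/(s\gamma))$ and suppose $n\le\sigma^2sL/16$. Take

$$e_1=-\tau\Big(0,\ \sum_{i=1}^Ng_i\mathbf 1_{T_i}\Big),\qquad\chi=\sqrt q\,Hb_1.$$

For each $i$, we have $Av^i(x)=0$ with $x=(\mathbf 1_{\{i=1\}}+\tau\sqrt m\,g_i)b_1$. So (23) holds as soon as some $g_i$ exceeds $a=1/(\tau\sqrt q)$.

Since $d\ge C_\delta s$, we may assume $N\ge64$ and $N^2\ge ed/s$. Then

$$a^2\le L/4\le\tfrac12\log(N/\gamma).$$

Cauchy–Schwarz applied to the likelihood ratio of $\mathcal N(a,1)$ to $\mathcal N(0,1)$ gives $\mathbb P(g_1>a)\ge\frac14e^{-a^2}$. Hence $N\,\mathbb P(g_1>a)\ge\frac14\sqrt{N\gamma}\ge2\gamma$. The failure probability is at least $1-e^{-2\gamma}>\gamma$.

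Since $\sqrt s+\log(d/\gamma)\le3\max(\sqrt s,L)$, one of Instances 1 and 2 applies under the hypothesis of (a). This proves (a).

**Instance 3: simultaneous recovery.** Put $\kappa=4\sqrt m/q$ and $e_t=\kappa g_t(Hb_1,0)$ for $2\le t\le q$. The variances are at most $16m/q^3$, so (A2) holds when $n\le c_\delta\sigma^2s^2$.

With $g=(g_1,\dots,g_q)$, we have $Av^1(x)=0$ for $x=(1+\kappa g_1)b_1-\kappa g$. Moreover,

$$\|Hx\|_1\ge\kappa\|Hg\|_1-(1+\kappa|g_1|)\sqrt q.$$

The vector $Hg$ is standard Gaussian, so $\kappa\|Hg\|_1/\sqrt m$ tends in probability to $4\,\mathbb E|g_1|>3$. Since $q\le m$, we get $\|Hx\|_1>\sqrt m$ with probability at least $3/4$ once $s\ge C_\delta$. Then (23) holds with $\chi$ the sign vector of $Hx$. This proves (b). ∎

## E. Proof of Proposition 5.1

**Upper bound.** Let $Y_i=\sum_te_t(i)^2/(4k\tau^2)$. By (4) and convexity, $\mathbb Ee^{Y_i}\le\sqrt2$ under any dependence between groups. So $\sum_ie^{Y_i}\le\sqrt2\,d/\gamma$ with probability at least $1-\gamma$.

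On that event, convexity gives $\frac1{2s}\sum_{i\in T}Y_i\le\log(d/(s\gamma))$ for every $T$ of size $2s$. Every $2s$-column submatrix of $E_n$ therefore has squared Frobenius norm at most $8ks\tau^2\log(d/(s\gamma))$. For $C_\delta$ large, this is small enough that $\delta_{2s}(A)<1/\sqrt2$. Theorem 2.1 with $\xi=0$ finishes the argument.

**Lower bound.** Take $M$ from Section D, and choose an orthogonal matrix $O$ with $Ob_1=\mathbf 1/\sqrt k$. Use the mean matrix $OM$, which satisfies (A1).

Give the $l$th individual of every group the same deviation $-\sigma(0,\sum_ig_{li}\mathbf 1_{T_i})$, where the $g_{li}$ are independent standard Gaussians. Then (A2) holds. With $g_i=n^{-1/2}\sum_lg_{li}$,

$$O^\top A=M-\tau\sqrt k\;b_1\Big(0,\ \sum_ig_i\mathbf 1_{T_i}\Big)^\top.$$

This matrix has the same kernel as $A$, and it is Instance 2 with $\sigma^2$ replaced by $k\sigma^2$. Recovery therefore fails with probability greater than $\gamma$ whenever $n\le\sigma^2ksL/16$. ∎
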